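# Distribution-Free Prediction Intervals for Synthetic Controls with Staggered Adoption and Arbitrarily Many Donors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct prediction intervals for synthetic controls with staggered adoption whose coverage guarantee does not involve the dimension of the problem. The main theorem of Cattaneo, Feng, Palomba and Titiunik requires a Gaussian approximation, an accurate covariance estimator, a local approximation of the constraint set, and sub-Gaussian post-treatment errors. We need none of these when the errors are exchangeable over time and sign-symmetric. For any convex constraints, any misspecification, and any number of donors and treated units, the coverage loss is at most $26/n$ per adoption cohort, where $n$ is the number of training periods. It is $4/n$ when $n$ is a power of two. The proof rests on a sharp inequality: a fixed shift reduces a symmetric seminorm of such errors by more than half with probability at most $1/(2n)$, for $n$ a power of two. When a Gaussian approximation is available instead, the same construction needs no symmetry and no separation between binding and slack constraints. Away from the inequality constraints it shortens the earlier in-sample bound, and its worst-case length has the optimal order.

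## 1 Introduction

The synthetic control (SC) method of Abadie and Gardeazabal (2003) predicts the untreated outcome of a treated unit by a constrained regression on donor units. Cattaneo, Feng, Palomba and Titiunik (2025), henceforth CFPT, give non-asymptotic prediction intervals for SC under staggered adoption. They allow general convex constraints and misspecified weights. Their Theorem 1 assumes that:

- (i) an infeasible Gaussian bound covers the in-sample error;
- (ii) the simulated errors concentrate near zero;
- (iii) the simulated constraint set contains the true one near zero;
- (iv) the score covariance is estimated accurately in Frobenius norm;
- (v) the out-of-sample error is sub-Gaussian with a given parameter.

These conditions are demanding. CFPT verify (i) for a number of weights that is small relative to the number of training periods. With $J_0$ donors and $J_1$ treated units there are $J_0J_1$ weights, often far more than there are periods. Their verification of (iii) requires every slack constraint to be slack by more than a tuning threshold.

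Our first contribution is an interval that needs none of the five conditions. It assumes only that the law of the errors is unchanged when dates are permuted and signs are flipped. The donors, the convex constraints, the misspecification, the tails, and the dependence across treated units are unrestricted. We show that in this setting the coverage of the CFPT interval can tend to zero, even with simplex weights and i.i.d. sub-Gaussian errors.

The obstacle is that the errors are unobserved. Residuals equal errors plus an unknown shift, which does not vanish under misspecification and can cancel part of the errors. Our second contribution is a sharp bound on this cancellation: doubling the residuals compensates for it, and no smaller constant does. The basic inequality used by CFPT already contains a spare factor of two, so the doubling costs nothing relative to their bound. A data-driven version of the factor approaches one when no single date dominates.

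Our third contribution concerns the setting of CFPT itself. Under the Gaussian approximation used to verify (i), we remove (ii) and (iii) and weaken (iv) to a one-sided matrix inequality. Where inequality constraints play no role, the in-sample bound shrinks to at most $0.64$ of theirs at the usual level, apart from a factor for covariance estimation. In general it is within a constant factor of an infeasible version of their bound that knows the constraint geometry.

### 1.1 Related Literature

The closest work is CFPT and its single-unit predecessor, Cattaneo, Feng and Titiunik (2021). We use their framework and their split into in-sample and out-of-sample errors. The earlier paper obtains the Gaussian approximation from the convex-set Berry–Esseen bound of Raič (2019). Ling (2026) and Zhilova (2026) remove a factor $d^{1/4}$ from that bound, but the remaining third-moment term is at least $d^{3/2}/\sqrt n$ for $d$ weights and $n$ dates.

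Canen and Song (2025) give tuning-free asymptotic confidence sets for simplex weights in fixed dimension. Takatsu and Kuchibhotla (2025) give dimension-agnostic confidence sets for a minimizer shared by all observations. Pseudo-true weights defined conditionally on the donor paths generally lack that property. The conformal method of Chernozhukov, Wüthrich and Zhu (2021) is exact when the whole data set, donors included, is exchangeable over time. Liu and Xu (2026) calibrate across units, and Spruk (2026) combines time splitting with bias bounds.

Exact randomization methods for correctly specified linear models include Csáji, Campi and Weyer (2015) and Lei and Bickel (2021). Arlot, Blanchard and Roquain (2010) and Wainwright (2025) flip the signs of residuals, with remainder terms for the gap between residuals and errors. Our Lemmas 1 and 2 need no bound on that gap, and to our knowledge they are new.

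Several ingredients are standard. These are the variational inequality for projections, fixed-point radii (Bartlett, Bousquet and Mendelson, 2005), maximization over a preliminary confidence set (Berger and Boos, 1994), and expected shortfall (Rockafellar and Uryasev, 2002).

### 1.2 Paper Organization

Section 2 sets up the model. Section 3 builds the intervals and states the guarantee for the leading case. Section 4 gives the general theorem, discusses its assumptions, and studies length. Section 5 concludes. The Appendix contains the proofs.

## 2 Basic Framework

The vector $A$ stacks the pre-treatment features of the treated units. The matrix $Z$, with $d$ columns, holds the donor features and covariates. Let $V$ be a positive semidefinite weighting matrix, $\mathcal C\subseteq\mathbb R^d$ a convex constraint set, and $p$ the post-treatment predictor. We condition on a $\sigma$-field $\mathscr H$ that determines $Z,V,\mathcal C$ and $p$.

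Write $A=\mu+u$, where $\mu$ is $\mathscr H$-measurable and otherwise arbitrary. The fitted and pseudo-true weights are

$$\hat\beta\in\arg\min_{\beta\in\mathcal C}(A-Z\beta)'V(A-Z\beta),\qquad \beta_0\in\arg\min_{\beta\in\mathcal C}(\mu-Z\beta)'V(\mu-Z\beta).$$

We assume that both exist and that $\beta_0$ is $\mathscr H$-measurable. Neither has to be unique. For $\mu=\mathbb E[A\mid\mathscr H]$ this is the pseudo-true value of CFPT. Put

$$\hat\delta=\hat\beta-\beta_0,\quad \Delta=\mathcal C-\beta_0,\quad Q=Z'VZ,\quad \|\delta\|_Q^2=\delta'Q\delta,\quad \xi=Z'Vu .$$

CFPT consider four predictands $\tau$: the effect on one unit at one date, and its averages over dates, units, or both. The SC prediction of each satisfies

$$\hat\tau-\tau=-p'\hat\delta+\mathsf{OutErr},\tag{2.1}$$

where $\mathsf{OutErr}$ is the post-treatment prediction error of $\beta_0$. To bound $p'\hat\delta$, they draw $G^\star\sim\mathsf N(0,\hat\Sigma)$ and take the $\alpha_{\rm in}/2$ tail quantiles of the extremes of $p'\delta$ over

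$$\{\delta\in\Delta^\star:\|\delta\|_Q^2\le 2G^{\star\prime}\delta\},\tag{2.2}$$

where $\Delta^\star$ approximates $\Delta$. The factor two in (2.2) is spare, because the first-order conditions give

$$\|\hat\delta\|_Q^2\le\xi'\hat\delta.\tag{2.3}$$

We allow the treated units that enter $\tau$ to form $K$ separately fitted groups. Then $p'\hat\delta$ is a sum of $K$ terms, and we describe the method for one of them. When each unit has its own fit, the groups can be the adoption cohorts. A pooled fit on a common window is a single group. Each group must satisfy one of the following assumptions.

**Assumption 1 (Symmetry).** The group has $n\ge2$ training dates, and $u=(u_1,\dots,u_n)$ with $u_t\in\mathbb R^q$. Given $\mathscr H$, the law of $u$ is invariant under every signed permutation $(u_t)_t\mapsto(\varepsilon_tu_{\pi(t)})_t$, where $\varepsilon_t\in\{\pm1\}$.

Here $u_t$ collects all units and features of the group at date $t$. The assumption holds if, given $\mathscr H$, these vectors are i.i.d. and $u_t$ has the law of $-u_t$.

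**Assumption 2 (Gaussian approximation).** There are $\kappa>0$, an $\mathscr H$-measurable covariance matrix $\Sigma$, and an estimator $\hat\Sigma$, both with range inside that of $Q$, such that for $G\sim\mathsf N(0,\Sigma)$:

- (a) $\mathbb P(\xi\notin\mathcal A\mid\mathscr H)\le\mathbb P(G\notin\mathcal A\mid\mathscr H)+\epsilon_\gamma$ for every closed convex $\mathcal A$;
- (b) $\mathbb P(\Sigma\preceq\kappa^2\hat\Sigma\mid\mathscr H)\ge1-\epsilon^\star$.

Assumption 2 needs no common window, so it can be applied to all units at once with $K=1$. As in CFPT, we treat simulated distributions as exact and take measurability for granted.

## 3 Uncertainty Quantification

### 3.1 Critical Values

Fix $a=\alpha_{\rm in}/(3K)$. The expected shortfall of an integrable variable $X$ is

$$\mathrm{ES}(X)=\inf_c\{c+\mathbb E(X-c)_+/a\}.$$

It is the average of the upper quantiles of $X$ at levels in $(0,a)$. It is monotone, subadditive and positively homogeneous, and $\mathbb P(X>\mathrm{ES}(X))\le a$.

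Under Assumption 1, split the dates into fixed folds $I_1,I_2$ of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Predict the entries of $A$ in each fold from $\mathscr H$ and the other fold, by any method. Call the residuals $r=(r_1,\dots,r_n)$. Then

$$r_t=u_t+m_t,\tag{3.1}$$

where the shifts $m_t$ in one fold are functions of $\mathscr H$ and the errors in the other fold. The weights $\hat\beta$ still use all dates.

Let $f$ be a finite sublinear (convex and positively homogeneous) function on the range of $Q$. With $\Gamma$ a uniformly random signed permutation, define

$$\Psi_f(x)=\mathrm{ES}\{f(Z'V\Gamma x)\},\qquad b_f=\max_t\Psi_f(r_t,0,\dots,0),$$

where only $\Gamma$ is random. We use one of three critical values:

$$\begin{aligned}
\text{(P1)}\quad &\mathsf B[f]=2\Psi_f(r),\qquad\text{for $n$ a power of two};\\
\text{(P2)}\quad &\mathsf B[f]=\min\Big\{\frac{2\Psi_f(r)}{1-8n^{-1}\log n},\ \Big(\sqrt{2b_f\log n}+\sqrt{2b_f\log n+\Psi_f(r)}\Big)^2\Big\};\\
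\text{(G)}\quad &\mathsf B[f]=\kappa\,\mathrm{ES}\{f(G^\star)\},\qquad\text{given the data}.
\end{aligned}$$

The first entry of (P2) is omitted if its denominator is not positive. All three rules are monotone in $f$.

### 3.2 In-Sample Uncertainty Quantification

We first locate $\beta_0$. For $\rho\ge0$ let

$$\hat F_\rho(g)=\sup\{g'\delta:\ \beta\in\mathcal C,\ \beta+\delta\in\mathcal C,\ \|\beta-\hat\beta\|_Q\le\rho,\ \|\delta\|_Q\le\rho\},$$

and set

$$\hat\rho=\sup\{\rho\ge0:\mathsf B[\hat F_\rho]\ge\rho^2\},\qquad\hat{\mathcal B}=\{\beta\in\mathcal C:\|\beta-\hat\beta\|_Q\le\hat\rho\}.$$

Each value of $\hat F_\rho$ is a convex program. Since $\hat F_\rho/\rho$ is nonincreasing, $\hat\rho$ can be found by bisection.

We then use the directions in which no constraint can bind. Let $\mathcal L$ be the span of $\mathcal C-\mathcal C$. For $\bar\beta\in\mathcal C$, let $\mathcal F(\bar\beta,\rho)\subseteq\mathcal L$ be the subspace of vectors $v$ with the following property: every $\beta\in\mathcal C$ with $\|\beta-\bar\beta\|_Q\le\rho$ has $\beta\pm sv\in\mathcal C$ for some $s>0$. For a subspace $\mathcal F\subseteq\mathcal L$ define

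$$U_{\mathcal F}(g)=\sup\{p'\delta:\ \delta\in\mathcal L,\ \|\delta\|_Q^2\le g'\delta,\ g-Q\delta\perp\mathcal F\}.$$

With $\hat{\mathcal F}=\mathcal F(\hat\beta,2\hat\rho)$, our bounds on $\pm p'\hat\delta$ are

$$c_\pm=\min\Big\{\mathsf B[U_{\hat{\mathcal F}}],\ \sup_{\beta\in\hat{\mathcal B}}\pm p'(\hat\beta-\beta)\Big\}.\tag{3.2}$$

The function $U_{\mathcal F}$ has a closed form. Put $X=V^{1/2}Z$. If $p$ is not orthogonal to $\mathcal L\cap\ker X$, then $U_{\mathcal F}\equiv\infty$, and we read the first entry of (3.2) as infinite. Otherwise $p'\delta=\tilde p'X\delta$ on $\mathcal L$ for a unique $\tilde p\in X\mathcal L$.

In the latter case let $P_{\mathcal L},P_{\mathcal F}$ be the orthogonal projections onto $X\mathcal L,X\mathcal F$, and let $P=P_{\mathcal L}-P_{\mathcal F}$. For $g=X'y$, the constraints on $w=X\delta$ read $P_{\mathcal F}w=P_{\mathcal F}y$ and $\|Pw-Py/2\|\le\|Py\|/2$. Hence

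$$U_{\mathcal F}(X'y)=\tilde p'P_{\mathcal F}y+\tfrac12\big(\tilde p'Py+\|P\tilde p\|\,\|Py\|\big),\tag{3.3}$$

which is sublinear.

### 3.3 Out-of-Sample Uncertainty Quantification

Any bounds satisfying

$$\mathbb P(\underline M\le\mathsf{OutErr}\le\overline M\mid\mathscr H)\ge1-\alpha_{\rm out}\tag{3.4}$$

can be used, including those that CFPT derive from (v). Under symmetry, (v) can be dropped as follows.

A group contributes $\mu_{\rm out}+\sum_{l=1}^L\ell_l'u_{n+l}$ to $\mathsf{OutErr}$. Here $n+1,\dots,n+L$ label the post-treatment dates in $\tau$, and the $\ell_l$ are known averaging weights. As in CFPT's theorem, the center $\mu_{\rm out}$ is taken as given.

Choose $k_0=\lfloor n_1/L\rfloor$ disjoint tuples $(t_1,\dots,t_L)$ in $I_1$, and compute $|\sum_l\ell_l'r_{t_l}|$ for each. Let $c_{\rm out}$ be the $j$-th largest of these values, where $j=\lfloor\alpha_{\rm out}(k_0+1)/(2K)\rfloor$. Set $c_{\rm out}=\infty$ if $j=0$. Let $\underline M$ and $\overline M$ be the sums over groups of $\mu_{\rm out}\mp c_{\rm out}$.

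With sums taken over groups, the prediction interval is

$$\mathcal I=\Big[\hat\tau-\sum c_--\overline M,\ \ \hat\tau+\sum c_+-\underline M\Big].$$

### 3.4 Theoretical Justification

The following case of our general theorem covers outcome-only SC with a separate fit for each unit. The groups are the adoption cohorts, and $T_0$ is the length of the shortest training window.

**Corollary 1.** *Let the untreated outcomes of the treated units be $\mu_{it}+u_{it}$, with $\mu_{it}$ $\mathscr H$-measurable. Suppose that, given $\mathscr H$, the vectors $(u_{it})_i$ are i.i.d. over $t$ and symmetric about zero. Use (P2) and the residual-based bounds of Section 3.3. Then for every $J_0$ and $J_1$, almost surely,*

$$\mathbb P(\tau\in\mathcal I\mid\mathscr H)\ge1-\alpha_{\rm in}-\alpha_{\rm out}-26K/T_0 .$$

*If every window length is a power of two and (P1) is used, $26$ can be replaced by $4$.*

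For a unit-specific predictand, $K=1$. There is no exceptional set of donor paths and no unspecified constant. The donors can be non-stationary or collinear, and the errors need not have a mean.

## 4 Theoretical Foundations

**Theorem 1.** *For each group, set $\epsilon$ as follows:*

| Assumption | Rule | $\epsilon$ |
|---|---|---|
| 1, with $n$ a power of two | (P1) | $4/n$ |
| 1 | (P2) | $26/n$ |
| 2 | (G) | $3\epsilon_\gamma+\epsilon^\star$ |

*Then $\mathbb P(-c_-\le p'\hat\delta\le c_+\mid\mathscr H)\ge1-3a-\epsilon$ in each group. If (3.4) holds, then under any dependence between groups,*

$$\mathbb P(\tau\in\mathcal I\mid\mathscr H)\ge1-\alpha_{\rm in}-\alpha_{\rm out}-\sum\epsilon .$$

If Assumption 2 holds only on an $\mathscr H$-event of probability $1-\pi$, the conclusion holds on that event.

The first two rows rest on the following inequality. Call a seminorm on $(\mathbb R^q)^n$ *symmetric* if it is invariant under signed permutations.

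**Lemma 1.** *Let $n$ be a power of two, let $\Psi$ be a symmetric seminorm, and let the law of $u$ be invariant under signed permutations. For every fixed $m\in(\mathbb R^q)^n$,*

$$\mathbb P\Big(\Psi(u+m)<\tfrac12\Psi(u)\Big)\le\frac1{2n}.$$

Both constants are optimal. Take $q=1$, the maximum norm, and $u$ a uniformly random signed coordinate vector. For $m=(\frac12,\dots,\frac12)$, we have $\Psi(u+m)=\frac12\Psi(u)$ with probability $\frac12$. For $m=(1,0,\dots,0)$, we have $u+m=0$ with probability $1/(2n)$.

The next lemma extends the inequality to cross-fitted residuals and all $n$. Let $\mathscr G$ be generated by $\mathscr H$ and the orbit of $u$ under signed permutations.

**Lemma 2.** *Let Assumption 1 and (3.1) hold. Let $\Psi$ be a $\mathscr G$-measurable symmetric seminorm, and put $b=\max_t\Psi(r_t,0,\dots,0)$. Conditionally on $\mathscr G$:*

*(a) If $n$ is a power of two, $\Psi(u)\le2\Psi(r)$ with probability at least $1-2/n$.*

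*(b) For every $n\ge2$, with probability at least $1-13/n$,*

$$\Big(1-\frac{8\log n}n\Big)\Psi(u)\le2\Psi(r)\quad\text{and}\quad\sqrt{\Psi(u)}\le\sqrt{2b\log n}+\sqrt{2b\log n+\Psi(r)}.$$

### 4.1 Discussion of the Assumptions

**Assumption 1.** This assumption is not implied by the conditions of CFPT. It rules out skewness, serial correlation, and variances that depend on the date or on the donors. In return, it covers designs in which their Gaussian simulation fails.

**Proposition 1.** *There is a sequence of correctly specified SC problems with simplex weights, as many donors as training dates, and i.i.d. symmetric sub-Gaussian errors, along which the coverage of the CFPT interval tends to zero. This holds even when the interval uses the true $\Delta$ and the true covariance.*

Under arbitrary misspecification, neither half of Assumption 1 can simply be deleted. The argument follows Bahadur and Savage (1956). Fit only an unconstrained intercept, and fix $y\in\mathbb R^n$ and $M\in\mathbb R$.

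- Without sign symmetry, take i.i.d. mean-zero errors equal to $M$ with probability near one, and $\mu=y-M\mathbf 1$. Then $A=y$ with probability near one, and $\beta_0=\bar y-M$.
- Without exchangeability, take $u=\pm Me_1$ and $\mu=y-Me_1$. Then $A=y$ with probability at least $\frac12$, and $\beta_0=\bar y-M/n$.

In either class, a non-randomized interval for $\beta_0$ with coverage above $\frac12$ must be the whole line.

**Assumption 2.** Part (a) is the convex-set approximation through which condition (i) is verified. Condition (iv) of CFPT bounds $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F$ by some $\eta\le\frac12$. It therefore implies (b) with $\kappa=(1-\eta)^{-1/2}\le\sqrt2$. Part (b) also permits singular matrices and inconsistent but conservative estimators.

Conditions (ii) and (iii) have no counterpart here. To see why this matters, take two donors, simplex weights, Gaussian errors and $p=(1,0)'$. Let the first true weight equal a fixed threshold below which CFPT declare the constraint binding. With probability $\frac12$ the fitted weight falls below it. Their rule then imposes $p'\delta\ge0$, although $p'\hat\delta<0$.

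**Remark (Keeping the CFPT constraint set).** Suppose Assumption 2 holds, and some $\mathscr H$-measurable convex $D\ni0$ has $\hat\delta\in D\subseteq\Delta^\star$ with conditional probability at least $1-\epsilon_\Delta$. Then $2G^\star$ in (2.2) can be replaced by $\kappa G^\star$, with coverage loss $2\epsilon_\gamma+\epsilon^\star+\epsilon_\Delta$. For $\kappa\le2$, the resulting interval is always contained in that of CFPT. Appendix A.5 gives the argument.

### 4.2 Interval Length

Take $K=1$ and $\alpha_{\rm in}<\frac14$. Let $c^{\rm eq}$ be the one-sided CFPT bound with $\Delta^\star=\mathcal L$. This is their bound when inequality constraints play no role. Let $L^{\rm or}$ be the total length of their in-sample interval with the infeasible choice $\Delta^\star=\Delta$. Write $z_s$ for the upper $s$-quantile of a standard normal variable, and $e_a$ for its expected shortfall.

For the permutation rules take $V=I$ and $U_{\hat{\mathcal F}}$ finite. Let $P=P_{\mathcal L}-P_{\hat{\mathcal F}}$. The covariance of $\Gamma r$ is $\Omega=I_n\otimes n^{-1}\sum_tr_tr_t'$. Let $h$ be the largest operator norm among the $n$ diagonal blocks of $P_{\mathcal L}$, and put

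$$s^2=\|\Omega\|,\qquad R^2=h\max_t\|r_t\|^2,\qquad\nu^2=\operatorname{tr}(P\Omega)\ \le\ \nu_{\mathcal L}^2=\operatorname{tr}(P_{\mathcal L}\Omega).$$

**Theorem 2.**

*(a) Under (G), $c_\pm\le\kappa e_a(2z_{\alpha_{\rm in}/2})^{-1}c^{\rm eq}$. If Assumption 2 holds with $\kappa\le2$, then $c_++c_-\le CL^{\rm or}$ with conditional probability at least $1-a-\epsilon_\gamma-\epsilon^\star$, where $C$ depends only on $\alpha_{\rm in}$.*

*(b) Compute $c^{\rm eq}$ with $\hat\Sigma=Z'\Omega Z$. Along any sequence with $\alpha_{\rm in}$ fixed and $(s+R\log n)/\nu_{\mathcal L}\to0$,*

$$\frac{c_\pm}{c^{\rm eq}}\le\frac{\nu}{\nu_{\mathcal L}}+o(1)\ \text{ under (P1)},\qquad\frac{c_\pm}{c^{\rm eq}}\le\frac{\nu}{2\nu_{\mathcal L}}+o(1)\ \text{ under (P2)}.$$

*(c) Let $d\ge2$, $Z=V=I_d$, $u\sim\mathsf N(0,I_d)$, and let $p$ be the last coordinate vector. Rule (G) with $\hat\Sigma=I_d$ and $\kappa=1$ has $c_++c_-\le\sqrt d+e_a+\sqrt{2/a}$ for every $\mathcal C$. Conversely, there is a polytope $\mathcal C$ with the following property. Any interval that covers $p'\beta_0$ with probability at least $1-\alpha$ for all $\mu$ has, for some $\mu$, length at least $\sqrt{d-1}/8$ with probability at least $1-2\alpha-e^{-(d-1)/32}$.*

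At $\alpha_{\rm in}=0.05$ the first factor in (a) is below $0.64\kappa$. It is thus below $0.9$ throughout the range allowed by (iv). The constant $C$ is not optimized, and (3.2) can be longer than the infeasible interval when inequality constraints bind.

The condition in (b) does not restrict $d/n$. For example, suppose $s\asymp1$, $\nu_{\mathcal L}^2\asymp d$, $h\lesssim d/(nq)$ and $\max_t\|r_t\|^2\lesssim q\log n$. Then it holds whenever $d,n\to\infty$. The distribution-free bound (P2) is then asymptotically at most half of $c^{\rm eq}$. It is of smaller order than $c^{\rm eq}$ if only $o(d)$ linear inequality constraints are close to binding. This comparison holds the covariance fixed; cross-fitted residuals can be larger than in-sample ones.

## 5 Conclusion

We gave SC prediction intervals whose finite-sample coverage loss depends only on the number of training dates in each cohort. The spare factor of two in the usual basic inequality is exactly what is needed to replace unobserved symmetric errors by misspecified residuals. With a Gaussian approximation in place of symmetry, that factor can be used to shorten the interval.

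Three limitations remain. The loss is informative only when the training windows are long relative to the number of cohorts. Skewed or serially correlated errors still require Assumption 2. The center of the post-treatment error must be supplied or varied in a sensitivity analysis.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $n=2^k$ and index the dates by $\mathbb F_2^k$. For $y,z\in\mathbb F_2^k$ define the signed permutation

$$(g_{y,z}x)_t=(-1)^{z\cdot t}x_{t+y}.$$

Then $g_{y,z}\,g_{y',z'}=\pm g_{y+y',z+z'}$ and $g_{y,z}^2=(-1)^{y\cdot z}I$. The maps $\pm g_{y,z}$ form the real Pauli group $\mathcal P$, of order $2n^2$. We call $(y,z)$ the index of $\pm g_{y,z}$.

Fix $x$, and call $g\in\mathcal P$ *bad* if $\Psi(gx+m)<\Psi(x)/2$. If $g_1,g_2$ are bad and $g=g_1^{-1}g_2$, then

$$\Psi(x-gx)=\Psi(g_1x-g_2x)<\Psi(x).$$

This excludes $g=-I$. It also excludes $g^2=-I$, since then $2x=(I+g)(x-gx)$ and so $\Psi(x)\le\Psi(x-gx)$.

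Hence distinct bad elements have distinct indices, and any two of these indices satisfy $(y+y')\cdot(z+z')=0$. Translate the set of indices so that it contains zero. Each index then has $y\cdot z=0$, and each pair has $y\cdot z'+y'\cdot z=0$. The span of the indices is therefore contained in its own orthogonal complement for a nondegenerate bilinear form on $\mathbb F_2^{2k}$. Its dimension is at most $k$, so at most $n$ elements are bad.

Now set $x=u$. Each $gu$ has the law of $u$, so the probability in question is the expected fraction of bad elements. This is at most $n/(2n^2)$. ∎

### A.2 Proof of Lemma 2

Condition on $\mathscr G$ and fix a point $v$ of the orbit. We may write $u_t=\varepsilon_tv_{\pi(t)}$, with independent uniform signs and a uniform permutation. Call $\pi(t)$ the label of date $t$. For $y\in\mathbb R^q$ put $[y]=\Psi(y,0,\dots,0)$.

**Step 1: linearization.** By the Hahn–Banach theorem there are linear forms $\phi_1,\dots,\phi_n$ with $\sum_i\phi_i(v_i)=\Psi(v)$ and $\sum_i\phi_i(x_i)\le\Psi(x)$ for all $x$. By symmetry of $\Psi$,

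$$\sum_t|\phi_{\sigma(t)}(x_t)|\le\Psi(x)\quad\text{for all $x$ and all permutations }\sigma.\tag{A.1}$$

Thus $w_i:=\phi_i(v_i)\ge0$, $\sum_iw_i=\Psi(u)$, and $|\phi_i(y)|\le[y]$.

Let $y_t$ be $\phi_{\pi(t)}(m_t)$ clipped to the interval with endpoints $\pm w_{\pi(t)}$. For $w\ge0$ and $\varepsilon=\pm1$,

$$|\varepsilon w+c|=\max(w,|c|)+\varepsilon\operatorname{sgn}(c)\min(w,|c|).$$

Hence $|\phi_{\pi(t)}(r_t)|\ge w_{\pi(t)}+\varepsilon_ty_t$.

Let $D$ be a subset of one fold that is determined by $\pi$. Given $\pi$ and the signs in the other fold, the $y_t$ with $t\in D$ are fixed. By Hoeffding's inequality, except with probability $1/n$,

$$\sum_{t\in D}|\phi_{\pi(t)}(r_t)|\ge\sum_{t\in D}w_{\pi(t)}-\Big(2\log n\sum_{t\in D}y_t^2\Big)^{1/2}.\tag{A.2}$$

Write $W_j=\sum_{t\in I_j}w_{\pi(t)}$, so that $W_1+W_2=\Psi(u)$.

**Step 2: the factor two.** Let $N>n/4$ be the largest power of two not exceeding $n/2$. Among the labels in fold $j$, let $H_j$ be the $N$ with the largest $w_i$, with ties broken by index. Let $D_j=\pi^{-1}(H_j)$ and define

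$$\Psi_j(x)=\max_\sigma\sum_{t\in D_j}|\phi_{\sigma(t)}(x_t)|,$$

where $\sigma$ ranges over bijections from $D_j$ to $H_j$.

Condition on $D_j$ and on all labels and signs outside it. Then $\Psi_j$ is a fixed symmetric seminorm, the shifts on $D_j$ are fixed, and the labels and signs on $D_j$ are uniform. By Lemma 1, except with probability $1/(2N)$,

$$\Psi_j(r)\ge\tfrac12\Psi_j(u)\ge\tfrac12\sum_{i\in H_j}w_i .$$

Also, (A.1) gives

$$\Psi(r)\ge\Psi_1(r)+\Psi_2(r)+\sum_{t\notin D_1\cup D_2}|\phi_{\pi(t)}(r_t)| .$$

If $n=2N$, the last sum is empty, and (a) follows.

In general, apply (A.2) to $D=I_j\setminus D_j$, and let $W'=\sum_{t\in D}w_{\pi(t)}$. On $D$ we have $|y_t|\le w_{\pi(t)}\le W_j/N$. The right side of (A.2) is therefore at least

$$W'-\sqrt{2W'W_j\log n/N}\ \ge\ W'/2-W_j\log n/N .$$

Adding the pieces gives $\Psi(r)\ge(\frac12-\log n/N)\Psi(u)$, except with probability $1/N+2/n\le6/n$. This implies the first inequality of (b).

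**Step 3: the data-driven factor.** We claim that $\max_{t\in I_j}[m_t]\le2b$, except with probability $1/n_j$.

Condition on the labels and signs of the other fold, and let $t^*$ maximize $[m_t]$ over $I_j$. Rank the labels of the fold by decreasing $[v_i]$. The rank $k$ of $\pi(t^*)$ is uniform on $\{1,\dots,n_j\}$. If $[m_{t^*}]>2b$, then $[u_{t^*}]>b$. In that case all $k$ dates of rank at most $k$ satisfy $[r_t]<[u_t]$.

Since $2[u_t]\le[m_t+u_t]+[m_t-u_t]$, the inequality $[r_t]<[u_t]$ holds for at most one value of $\varepsilon_t$. The probability is thus at most $\sum_k2^{-k}/n_j\le1/n_j$, as claimed.

When the claim holds, $\sum_{t\in I_j}y_t^2\le2bW_j$. Applying (A.2) to both folds gives

$$\Psi(r)\ge\Psi(u)-2\sqrt{2b\,\Psi(u)\log n},$$

except with probability $2/n+1/n_1+1/n_2\le7/n$. Solving for $\sqrt{\Psi(u)}$ gives the second inequality of (b). ∎

### A.3 Proof of Theorem 1

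**Step 1: a benchmark critical value.** Under Assumption 1 put $\mathsf B^0[f]=\Psi_f(u)$ and $\epsilon_\gamma=0$. Given $\mathscr G$, the vector $u$ is uniform on its orbit. So $\mathsf B^0[f]$ is the conditional expected shortfall of both $f(\xi)$ and $f(-\xi)$.

Under Assumption 2 put $\mathscr G=\mathscr H$ and $\mathsf B^0[f]=\mathrm{ES}\{f(G)\}$. Sublevel sets of $f$ are closed and convex, so part (a) applies to them.

In both cases, for each $\mathscr G$-measurable sublinear $f$ and each sign,

$$\mathbb P\big(f(\pm\xi)>\mathsf B^0[f]\mid\mathscr G\big)\le a+\epsilon_\gamma.\tag{A.3}$$

We will also need, for two such functions $f$, the event

$$\mathsf B^0[f]\le\mathsf B[f].\tag{A.4}$$

The function $\Psi_f$ is sublinear and invariant under signed permutations, including $-I$. It is therefore a symmetric seminorm. By Lemma 2, (A.4) fails with probability at most $2/n$ under (P1) and $13/n$ under (P2).

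Under (G), suppose $\Sigma\preceq\kappa^2\hat\Sigma$. Then $\kappa G^\star$ is distributed as $G$ plus independent centered noise. Jensen's inequality, applied to $(f-c)_+$, gives (A.4) for all $f$ at once.

**Step 2: optimality conditions.** Let $\gamma=Z'V(\mu-Z\beta_0)$. For every $\beta\in\mathcal C$,

$$\gamma'(\beta-\beta_0)\le0,\qquad(\gamma+\xi-Q\hat\delta)'(\beta-\hat\beta)\le0.\tag{A.5}$$

Taking $\beta=\hat\beta$ in the first and $\beta=\beta_0$ in the second, and adding, proves (2.3).

**Step 3: the radius.** Define

$$F_\rho(g)=\sup\{g'\delta:\delta\in\Delta,\ \|\delta\|_Q\le\rho\}.$$

The set $\Delta$ is convex and contains zero. Hence $F_\rho$ is nondecreasing in $\rho$ and $F_\rho/\rho$ is nonincreasing. The same holds for $\mathsf B^0[F_\rho]$, which is therefore continuous for $\rho>0$. Also $F_0=0$ on the range of $Q$. It follows that

$$\rho_0=\sup\{\rho\ge0:\mathsf B^0[F_\rho]\ge\rho^2\}$$

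is finite, is $\mathscr G$-measurable, and satisfies $\mathsf B^0[F_{\rho_0}]=\rho_0^2$.

Suppose $\|\hat\delta\|_Q\ge\rho>\rho_0$. Shrinking $\hat\delta$ to length $\rho$ and using (2.3) gives $F_\rho(\xi)\ge\rho^2>\mathsf B^0[F_\rho]$. Apply (A.3) and let $\rho\downarrow\rho_0$. This shows that $\|\hat\delta\|_Q\le\rho_0$, except with probability $a+\epsilon_\gamma$.

On that event $\beta=\beta_0$ is admissible in $\hat F_{\rho_0}$, so $\hat F_{\rho_0}\ge F_{\rho_0}$. If (A.4) also holds for $F_{\rho_0}$, then $\mathsf B[\hat F_{\rho_0}]\ge\rho_0^2$. Hence

$$\|\hat\delta\|_Q\le\rho_0\le\hat\rho.\tag{A.6}$$

In particular $\beta_0\in\hat{\mathcal B}$, so the second entry of (3.2) bounds $\pm p'\hat\delta$.

**Step 4: the free directions.** Assume the first entry of (3.2) is finite. The subspace $\mathcal F_0=\mathcal F(\beta_0,\rho_0)$ is $\mathscr G$-measurable.

On (A.6), both $\beta_0$ and $\hat\beta$ can be moved both ways along any vector of $\mathcal F_0$ without leaving $\mathcal C$. By (A.5), $\xi-Q\hat\delta\perp\mathcal F_0$. With (2.3), this gives $\pm p'\hat\delta\le U_{\mathcal F_0}(\pm\xi)$.

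On (A.6), the ball of radius $2\hat\rho$ around $\hat\beta$ also contains the ball of radius $\rho_0$ around $\beta_0$. So $\hat{\mathcal F}\subseteq\mathcal F_0$ and $U_{\mathcal F_0}\le U_{\hat{\mathcal F}}$. Outside the failure events of (A.3) and (A.4) for $U_{\mathcal F_0}$,

$$\pm p'\hat\delta\le\mathsf B^0[U_{\mathcal F_0}]\le\mathsf B[U_{\mathcal F_0}]\le\mathsf B[U_{\hat{\mathcal F}}].$$

We used (A.3) three times and (A.4) twice, which gives the failure probability $3a+\epsilon$. A union bound over groups, together with (2.1) and (3.4), completes the proof. ∎

### A.4 Proof of Corollary 1

Each cohort satisfies Assumption 1, so it remains to verify (3.4). Fix a group, and condition on $\mathscr H$ and its errors in $I_2$.

Let $X_0=\sum_l\ell_l'u_{n+l}$, and let $X_1,\dots,X_{k_0}$ be the corresponding sums over the tuples. These variables are i.i.d. and symmetric. The residual sums are $X_k+\zeta_k$, with $\zeta_k$ fixed.

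The number of $k\ge1$ with $|X_k|\ge|X_0|$ is stochastically at least uniform on $\{0,\dots,k_0\}$. Given the absolute values, the events $|X_k+\zeta_k|\ge|X_k|$ are independent, and each has probability at least $\frac12$. Therefore

$$\mathbb P(|X_0|>c_{\rm out})\le\frac1{k_0+1}\sum_{i\ge0}\mathbb P\{\mathrm{Bin}(i,\tfrac12)<j\}=\frac{2j}{k_0+1}\le\frac{\alpha_{\rm out}}K .$$

The series equals $2j$ because it is the mean waiting time for $j$ successes. A union bound over groups gives (3.4). ∎

### A.5 Proofs of Proposition 1 and the Remark

**Proposition 1.** Number the training dates and the donors $0,\dots,n$. Donor $0$ is identically zero. Donor $j\ge1$ equals $n$ at date $0$, at date $j$, and at the post-treatment date, and is zero elsewhere. Let $\mu=0$, so that $\beta_0$ puts all weight on donor $0$. Each error is standard normal with probability $1/25$ and zero otherwise.

The attainable fits are $v=(t,x)$ with $x\ge0$ and $\sum_jx_j=t\le n$. For such a fit, $p'(\beta-\beta_0)=t$ and $t^2\le\|v\|^2\le2t^2$.

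With probability tending to one, $\|u\|\le n$. The SC fit $\hat v$ is then the projection of $u$ onto the cone obtained by dropping $t\le n$. The norm of this projection is the largest inner product of $u$ with a vector of the cone of norm at most one. So $\|\hat v\|\ge(u_0+\max_{j\ge1}u_j)/\sqrt2$, and

$$p'\hat\delta\ge\tfrac12\big(u_0+\max_{j\ge1}u_j\big)=\big(\tfrac12+o_{\mathbb P}(1)\big)\sqrt{2\log n}.$$

The CFPT draw is $Z'y$ with $y\sim\mathsf N(0,I/25)$. On the set (2.2),

$$t^2\le2y'v\le2t\big(y_0+\max_{j\ge1}y_j\big).$$

Their upper bound on $p'\hat\delta$ is thus at most $(\frac25+o(1))\sqrt{2\log n}$. The gap diverges, while the out-of-sample error and its bounds are $O_{\mathbb P}(1)$. ∎

**The Remark.** Let $S(g)=\sup\{p'\delta:\delta\in D,\ \|\delta\|_Q^2\le g'\delta\}$ on the range of $Q$, and fix $c\ge0$. If some $\delta\in D$ has $p'\delta>c$ and $\|\delta\|_Q=0$, then $\{S\le c\}$ is empty. Otherwise it is the intersection of the half-spaces $\{g:g'\delta\le\|\delta\|_Q^2\}$ over $\delta\in D$ with $p'\delta>c$. The inequalities can be taken weak because any such $\delta$ can be shrunk slightly. So $\{S\le c\}$ is closed and convex.

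Fogarty (2026) shows the following. If a closed convex set has probability above $\frac12$ under a centered Gaussian law, then decreasing the covariance matrix does not decrease its probability.

Hence, when $D\subseteq\Delta^\star$ and $\Sigma\preceq\kappa^2\hat\Sigma$, the simulated upper $\alpha_{\rm in}/2$-quantile is at least that of $S(G)$. By Assumption 2(a), $S(\xi)$ exceeds the latter with probability at most $\alpha_{\rm in}/2+\epsilon_\gamma$. By (2.3), $p'\hat\delta\le S(\xi)$ whenever $\hat\delta\in D$. The same argument applies to $-p$. ∎

### A.6 Proof of Theorem 2

**Part (a).** Landau and Shepp (1970) prove that if a convex set has centered Gaussian measure at least $\Phi(z)$ with $z>0$, then its dilate by $t\ge1$ has measure at least $\Phi(tz)$. Apply this to the sublevel sets of a sublinear $f$ and average the quantiles. For $a\le\theta<\frac12$ we obtain

$$\mathbb P\{f(G^\star)\le c\}\ge1-\theta\quad\Longrightarrow\quad\mathrm{ES}\{f(G^\star)\}\le c\,e_a/z_\theta.\tag{A.7}$$

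Now $U_{\hat{\mathcal F}}\le U_{\{0\}}$, and $c^{\rm eq}$ is the upper $\alpha_{\rm in}/2$-quantile of $2U_{\{0\}}(G^\star)$. This proves the first claim.

For the second, define $\rho_1$ like $\rho_0$, with $\mathsf B$ in place of $\mathsf B^0$. By Step 3 of A.3, $\|\hat\delta\|_Q\le\rho_0\le\rho_1$ with the stated probability. Work on that event.

For $\rho>5\rho_1$, write $\delta=(\beta+\delta-\beta_0)-(\beta-\beta_0)$ in the definition of $\hat F_\rho$. This gives $\hat F_\rho(g)\le F_{3\rho}(g)+F_{2\rho}(-g)$. Hence $\mathsf B[\hat F_\rho]\le25\,\mathsf B[F_{\rho/5}]<\rho^2$, and so $\hat\rho\le5\rho_1$.

Let $\omega(\rho)=\sup\{|p'\delta|:\delta\in\Delta,\|\delta\|_Q\le\rho\}$. The ratio $\omega(\rho)/\rho$ is nonincreasing, so

$$c_++c_-\le2\omega(6\rho_1)\le12\,\omega(\rho_1).$$

Let $\mathcal M(g)=\{\delta\in\Delta:\|\delta\|_Q^2\le g'\delta\}$. If $\rho_1=0$, then $\omega(0)\le L^{\rm or}$, because $\mathcal M(g)$ contains every $\delta\in\Delta$ with $\|\delta\|_Q=0$.

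Otherwise set $\lambda=e_a/z_{2\alpha_{\rm in}}\ge1$ and $\rho=\rho_1/(2\lambda)$. We have $\mathrm{ES}\{F_{\rho_1}(2G^\star)\}\ge\rho_1^2$. By (A.7), $F_{\rho_1}(2G^\star)>\rho_1\rho$ with probability above $2\alpha_{\rm in}$, and then $F_\rho(2G^\star)>\rho^2$.

With probability at least $1-2\alpha_{\rm in}$, the infeasible interval contains $p'\delta$ for all $\delta\in\mathcal M(2G^\star)\cup\mathcal M(-2G^\star)$. Fix a value $g$ of $2G^\star$ with both properties. Choose $x\in\Delta$ with $\|x\|_Q\le\rho$ and $g'x\ge\rho^2$.

Take any $y\in\Delta$ with $\|y\|_Q\le\rho$. If $g'y\le-\rho^2$, then $0$ and $y$ lie in $\mathcal M(-g)$. Otherwise $x/2$ and $x/2+y/9$ lie in $\mathcal M(g)$, because $(11/18)^2\le7/18$. In both cases $|p'y|\le9L^{\rm or}$. Thus $\omega(\rho_1)\le18\lambda L^{\rm or}$, and $C=216\lambda$ works.

**Part (b).** Let $y=\Gamma r$, and write $P_{it}$ for the date blocks of $P$. The quadratic form $y'Py$ has mean $\nu^2$. Its diagonal and off-diagonal parts are uncorrelated, because the signs are independent. The off-diagonal part has variance

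$$2\sum_{i\ne t}\mathbb E\big(r_{\pi(i)}'P_{it}r_{\pi(t)}\big)^2\le\frac{2n}{n-1}\operatorname{tr}\{(P\Omega)^2\}\le4s^2\nu^2 .$$

By the variance formula for permutation sums (Hoeffding, 1951), the diagonal part has variance at most

$$\frac1{n-1}\sum_{i,t}(r_i'P_{tt}r_i)^2\le2R^2\nu^2 .$$

If $\nu=0$, then $Py=0$. Otherwise $(\|Py\|-\nu)_+\le|y'Py-\nu^2|/(2\nu)$, which has $L^2$ norm at most $s+R$. The linear part of (3.3) has $L^2$ norm at most $s\|\tilde p\|$. Since $\mathrm{ES}(X)\le(\mathbb EX^2/a)^{1/2}$, for $f=U_{\hat{\mathcal F}}$ we get

$$\Psi_f(r)\le\|\tilde p\|\big\{\nu/2+2(s+R)/\sqrt a\big\}.$$

Also $f(Z'y)\le\|\tilde p\|\,\|P_{\mathcal L}y\|$ for all $y$, so $b_f\le\|\tilde p\|R$.

Now let $y\sim\mathsf N(0,\Omega)$. By (3.3), $c^{\rm eq}$ is a quantile of $\tilde p'y+\|\tilde p\|\,\|P_{\mathcal L}y\|$. We have

$$\mathbb E(\|P_{\mathcal L}y\|-\nu_{\mathcal L})^2\le\operatorname{Var}(y'P_{\mathcal L}y)/\nu_{\mathcal L}^2\le2s^2 .$$

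Chebyshev's inequality gives $c^{\rm eq}=\|\tilde p\|\{\nu_{\mathcal L}+O(s)\}$. Substituting these bounds into (P1) and (P2) proves (b).

**Part (c).** The upper bound follows from $U_{\hat{\mathcal F}}(g)\le\frac12(\tilde p'g+\|g\|)$, $\|\tilde p\|\le1$, and $\mathbb E(\|G\|-\sqrt d)^2\le2$.

The lower bound uses a packing argument of the kind applied to functional estimation by Ibragimov, Nemirovskii and Khas'minskii (1986). Put $k=d-1$ and $\rho=\sqrt k/8$. A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. Greedy packing and rescaling therefore give $N\ge e^{k/8}$ vectors $x_j\in\mathbb R^k$ of norm $\rho$ with pairwise inner products at most $\rho^2/2$.

For signs $\sigma_j$, let $v_j=(x_j,\sigma_j\rho/2)$, let $\mathcal C$ be their convex hull, and let $\mu_j=(2x_j,0)$. For $i\ne j$,

$$(\mu_j-v_j)'(v_i-v_j)\le-\rho^2/2+\rho^2/2=0 .$$

So under $\mu_j$ we have $\beta_0=v_j$ and $p'\beta_0=\sigma_j\rho/2$.

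Let $\Lambda_j$ be the likelihood ratio of $\mathsf N(\mu_j,I)$ to $\mathsf N(0,I)$. Then $\mathbb E_0\Lambda_j^2=e^{k/16}$. Averaging over independent uniform signs shows that some choice of signs has

$$\mathbb E_0\Big|\frac1N\sum_j\sigma_j\Lambda_j\Big|\le\big(e^{k/16}/N\big)^{1/2}\le e^{-k/32}.$$

Fix these signs. For an interval $\mathcal J$ put $\psi=\mathbb 1\{\rho/2\in\mathcal J\}-\mathbb 1\{-\rho/2\in\mathcal J\}$. Since $|\psi|\le1$, some $j$ has $\mathbb E_j[\sigma_j\psi]\le e^{-k/32}$.

Under $\mu_j$, the interval contains $\sigma_j\rho/2$ with probability at least $1-\alpha$. It therefore contains $-\sigma_j\rho/2$ with probability at least $1-\alpha-e^{-k/32}$. So it contains both points, and has length at least $\rho$, with probability at least $1-2\alpha-e^{-k/32}$. ∎
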